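# ULDP-Audit: Cross-Silo User-Level Differential Privacy with a Near-Optimal Trade-off between Noise and Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

In cross-silo federated learning, one user's records may be held by several silos. Kato et al. obtain user-level differential privacy by clipping each silo's piece of a user's update. Their noise scales with the norm $G$ of the pieces, even if every combined update has a much smaller norm $\tau$. We determine the communication needed to remove this loss. With $n$ users, $T$ rounds, dimension $d$ and $B\ge\tilde\Omega(T(d+1/\epsilon))$ bits per silo in total, the optimal squared error per round, for the worst allocation of users to silos, is

$$\tilde\Theta\left(\frac{dT}{\epsilon^2n^2}\min\Big\{G^2,\ \tau^2\Big(1+\frac{\epsilon n}{B}\Big)\Big\}\right).$$

Privacy holds on every dataset. Thus $\tilde O(\epsilon n)$ further bits over the whole training run give the accuracy of a trusted curator, whereas checking every user's norm in every round costs $\tilde\Theta(Tn)$. We derive nonconvex convergence bounds with no clipping bias, whose privacy term is governed by the dissimilarity between whole users.

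## 1 Introduction

A patient may visit several hospitals, and a customer may hold cards from several banks. When these silos train a model together, user-level differential privacy (ULDP) must cover that person's records at all of them.

Kato et al. [1] achieve this with ULDP-AVG/SGD. Each silo clips its piece of a user's update to norm $G$ and multiplies it by a weight. The weights of a user sum to one, so Gaussian noise proportional to $G$ suffices [1, Theorem 3]. Their convergence bound contains this noise and two clipping-bias terms [1, Theorem 6].

This argument ignores cancellation between silos. For example, the average of $S$ independent mean-zero pieces has norm $\tau=\tilde O(G/\sqrt S)$. A trusted curator could clip the average and use about $S$ times less noise variance. No silo sees the average, and privacy must hold even for a user whose pieces do not cancel. This raises a question: *how much must the silos communicate to add only the noise that a trusted curator would add?*

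Our contributions are as follows.

- We give an algorithm, ULDP-Audit, that is private on every dataset and replaces $G^2$ in the noise variance by $\tilde O(\tau^2(1+\epsilon n/B))$ (Theorem 1).
- We prove a matching lower bound for all interactive protocols, including those in which only the output is private (Theorem 2).
- We improve the convergence theorem of [1] under its own assumptions, and give a faster rate for exact gradients (Theorems 3 and 4).
- We show that standard cryptographic tools hide all intermediate values in the trust model of [1] (Section 4).

The results are theoretical. Logarithmic factors are not optimized, and the gain over [1] appears once $G/\tau$ exceeds them.

## 2 Background & Preliminaries

### 2.1 Cross-silo federated learning

There are $S\ge2$ silos, $n$ users, and weights $w_{s,u}\ge0$ with $\sum_sw_{s,u}=1$. In round $t\le T$, silo $s$ computes $g_t^{s,u}\in\mathbb R^d$ from its records of user $u$, the earlier releases and independent coins. Local clipping ensures $\|g_t^{s,u}\|\le G$. Put

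$$v_{u,t}=\sum_sw_{s,u}g_t^{s,u},\qquad \bar v_t=\frac1n\sum_uv_{u,t}.$$

A protocol releases an estimate $y_t$ of $\bar v_t$ or halts. Round $t$ is **$\tau$-regular** if $\|v_{u,t}\|\le\tau$ for all $u$.

Throughout, $0<\epsilon\le1$, $0<\delta<1/2$ and $0<\tau\le G$. We write $c_0,c_1,\dots$ for sufficiently large absolute constants, and set

$$\ell=\left\lceil c_0\ln\frac{ndSTG}{\tau\epsilon\delta}\right\rceil .$$

Any larger integer $\ell$ may also be used. A tilde hides powers of $\ell$.

### 2.2 Differential privacy and sketching

We use three known facts.

**Lemma 1 (AboveThreshold [2, Section 3.6]).** Let $\nu_0\sim\mathrm{Lap}(2k/\epsilon')$ and $\nu_t\sim\mathrm{Lap}(4k/\epsilon')$ be independent. Let $t^*$ be the first $t$ with $N_t+\nu_t\ge\theta+\nu_0$, or $\infty$ if there is none. Changing every $N_t$ by at most $k$ changes the probability of each value of $t^*$ by a factor in $[e^{-\epsilon'},e^{\epsilon'}]$.

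**Lemma 2 (Central lower bound [3, Lemma 5.1], [4]).** Let $\delta\le1/(c_0n^2)$ and $\epsilon n\ge\sqrt p$. Every $(\epsilon,\delta)$-DP estimator of the mean of $n$ points of $\{\pm p^{-1/2}\}^p$ has worst-case mean squared error $\Omega(p/(\epsilon n)^2)$.

**Lemma 3 (Norm sketch, from [5]).** Let $z=\sum_sz_s$, where silo $s$ holds $z_s$, and the dimension and norms are at most $e^{O(\ell)}$. Using fresh shared coins, one summation of $O(\ell^2)$-bit messages yields a number $\mathrm{Norm}(z)$ such that, with probability at least $1-e^{-\ell}$,

$$\tfrac12\|z\|^2\le\mathrm{Norm}(z)\le2\|z\|^2+e^{-\ell}.$$

Indeed, a scaled random sign matrix $A$ with $O(\ell)$ rows preserves $\|z\|$ within a factor $1\pm0.1$ with this probability [5]. The silos round the vectors $Az_s$ with total error at most $e^{-\ell}$ and return $(\|\text{sum}\|+e^{-\ell})^2$.

### 2.3 Differentially private FL

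With a trusted curator, noise can scale with the concentration radius of the users' vectors [6]. Asi and Liu [7] achieve this for adaptive queries, using AboveThreshold to test concentration, and Lowy [8] obtains optimal rates for heavy tails. These algorithms access each user's whole vector. Another line of work makes each silo's messages private separately [9, 10].

The closest distributed method is that of Talwar [11], who verifies the norm of an additively shared vector by random projection. It uses one sketch for every vector. PINE [12] verifies norms exactly, but needs a prover who knows the whole vector.

Our algorithm borrows several ideas:

- per-user budgets for cumulative squared norm, from Feldman and Zrnic [13];
- random thresholds, from precision sampling [14];
- inverse-probability weights [15];
- hashed group tests [16] and dyadic time blocks [17];
- a private halting test, as in [7].

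The new point is that a user who exceeds her budget need only be caught with probability about $\epsilon$, provided that she then receives a suitable *negative* weight.

Our lower bound builds on the gap-$\ell_\infty$ argument and Pythagorean lemma of Bar-Yossef et al. [18], and on the Fisher information bounds of Barnes, Han and Özgür [19]. See also [20]. Its stationary interpolation is in the spirit of the Maurey–Pisier argument [21].

## 3 ULDP-Audit Framework

### 3.1 Trust model and assumptions

As in [1], the parties are semi-honest and do not collude, and user identifiers are already linked. As in Protocol 1 of [1], the silos share coins that the server and the public do not see. This section concerns the privacy of the releases. Section 4 hides the intermediate sums. Gaussian and Laplace variables are treated as exact.

### 3.2 Privacy definition

**Definition 1.** A protocol is $(\epsilon,\delta)$-ULDP if its releases satisfy $\Pr_D[O]\le e^\epsilon\Pr_{D'}[O]+\delta$ for every event $O$ and all datasets $D,D'$ that differ in one user's records at any number of silos.

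Neither dataset is assumed regular. The **error** of a protocol is the supremum of $\mathbb E\frac1T\sum_t\|y_t-\bar v_t\|^2$ over fixed input arrays whose rounds are all $\tau$-regular, with $y_t=0$ after a halt.

### 3.3 Baseline methods

The table omits logarithms. Its second and third rows simulate a curator with existing tools.

| Method | Error, in units of $dT/(\epsilon n)^2$ | Total bits per silo |
|---|---|---|
| Weighted clipping at $G$ [1] | $G^2$ | $Td$ |
| Secure computation on all user vectors | $\tau^2$ | $Tnd$ |
| One norm sketch per user and round [11] | $\tau^2$ | $Td+Tn$ |
| **ULDP-Audit**, any $\mu\ge1$ | $\mu\tau^2$ | $T(d+1/\epsilon)+\epsilon n/\mu$ |

Sub-sampling users at rate $q$ reduces $Tn$ to $qTn$. The usual amplification bounds preserve the noise level only for $q\gtrsim\epsilon/\sqrt T$, which leaves a cost of $\sqrt T\epsilon n$.

### 3.4 Advanced method: ULDP-Audit

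Let $I_t=(t-2^j,t]$, where $2^j$ is the largest power of two dividing $t$. The interval $[1,t]$ is a disjoint union of at most $\ell$ blocks $I_i$, indexed by a set $\mathcal D(t)\subseteq[1,t]$. Also $\sum_{t\le T}|I_t|\le\ell T$. Define

$$W(e,h)=\begin{cases}1,&e<h,\\ 1-1/\min\{1,\epsilon e\},&e\ge h.\end{cases}$$

**Algorithm 1 (ULDP-Audit with radius $\tau$ and parameter $\mu\ge1$).**

*Setup.* Choose units in which $\tau^2=1/(50\mu\ell^2T)$. Set

$$\sigma=c_1\ell/\epsilon,\qquad K=\lceil50\ell^2/\epsilon\rceil,\qquad b_t=K+\lceil\epsilon n|I_t|/(\mu T)\rceil.$$

Give each user the secret budget $H_u=\max\{1,U_u/\epsilon\}$, where the $U_u$ are independent and uniform on $[0,1]$. Draw $\nu_0\sim\mathrm{Lap}(8\ell/\epsilon)$.

*Round $t$.*

1. **Screen.** In each of $\ell$ fresh tables, assign the users independently and uniformly to $b_t$ buckets. For each bucket, apply Norm to the concatenation $(v_{u,i}/\sqrt{H_u})_{u\in\text{bucket},\,i\in I_t}$. The bucket *alarms* if the result is at least $1/(6\ell)$. Let $N_t$ be the number of alarms. Let $J_t$ be the set of users whose $\ell$ buckets all alarm.
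2. **Test.** Draw $\nu_t\sim\mathrm{Lap}(16\ell/\epsilon)$. Halt if $N_t+\nu_t\ge K/2+\nu_0$ or $|J_t|\ge K$.
3. **Inspect.** For $u\in\bigcup_{i\in\mathcal D(t)}J_i$, compute $e_{u,t}=\mathrm{Norm}((v_{u,1},\dots,v_{u,t}))$ and set $W_{u,t}=W(e_{u,t},H_u)$. For all other users, set $W_{u,t}=1$.
4. **Release.** Sum the silos' vectors $\sum_uW_{u,t}w_{s,u}g_t^{s,u}$, with total rounding error at most $e^{-\ell}$. Add $Z_t\sim\mathcal N(0,\sigma^2I_d)$, divide by $n$, and release the result in the original units.

The *reference process* releases $y_t=\bar v_t+\xi_t$, with independent noise

$$\xi_t\sim\mathcal N\Big(0,\ \frac{50c_1^2\,\mu\ell^4T\tau^2}{\epsilon^2n^2}I_d\Big).$$

All omitted proofs are in the appendices.

**Theorem 1.** For all weights and adaptively chosen inputs:

1. Algorithm 1 is $(\epsilon,\delta)$-ULDP.
2. It uses three summations per round, and each silo sends $O(\ell Td+\ell^5T/\epsilon+\ell^4\epsilon n/\mu)$ bits in total.
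3. It can be coupled with the reference process so that, with probability at least $1-e^{-\ell/2}$, their releases agree for as long as the rounds are $\tau$-regular.

The lower bound allows any interaction and any shared coins. The releases may be any function of the messages and coins.

**Theorem 2.** Let $\epsilon n\ge\sqrt{dT}$, $\delta\le1/(c_0n^2)$ and $B\ge dT$. Suppose every user has weight $1/k$ at each of the same $k\ge2$ silos. If a protocol is $(\epsilon,\delta)$-ULDP on all inputs of norm at most $G$, and each silo sends at most $B$ bits, then its error is

$$\Omega\left(\frac{dT}{\ell^2\epsilon^2n^2}\min\Big\{G^2,\ \tau^2+\min\Big\{\tau^2,\frac{G^2}k\Big\}\frac{\epsilon n}B\Big\}\right).$$

**Corollary 1.** Let $\epsilon n\ge\sqrt{dT}$, $\delta\le1/(c_0n^2)$ and $B\ge c_2\ell^5T(d+1/\epsilon)$. The optimal error for worst-case weights is

$$\tilde\Theta\left(\frac{dT}{\epsilon^2n^2}\min\Big\{G^2,\ \tau^2\Big(1+\frac{\epsilon n}B\Big)\Big\}\right).$$

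The same holds for the uniform weights $1/S$ whenever $\tau\le\tilde O(G/\sqrt S)$.

*Proof.* For the lower bound, take $k=2$ or $k=S$. For the upper bound, use the better of weighted clipping [1, Theorem 3] and Algorithm 1 with $\mu=\max\{1,c_2\ell^4\epsilon n/B\}$. Project the releases onto the ball of radius $\tau$. A failure of the coupling then adds at most $4\tau^2e^{-\ell/2}\le\tau^2/n^2$. ∎

**Comparison to baselines.** Under the conditions of Corollary 1, weighted clipping is near-optimal up to $B\approx\epsilon n\tau^2/G^2$. Beyond that point the optimal error decreases as $1/B$, and it reaches the curator's error at $B\approx\epsilon n$. For independent mean-zero pieces with uniform weights, the total gain is a factor $\tilde\Theta(S)$.

**Convergence analysis.** Take uniform weights, $f_u=\frac1S\sum_sf_{s,u}$ and $f=\frac1n\sum_uf_u$. As in [1], each $f_{s,u}$ is $L$-smooth. Its stochastic gradients are independent and unbiased, with variance at most $\sigma_l^2$ and norm at most $G$. Let $\Delta$ and $\zeta$ be public bounds with

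$$f(x_1)-\inf f\le\Delta,\qquad \sup_{x,u}\|\nabla f_u(x)-\nabla f(x)\|\le\zeta.$$

The dissimilarity bound $\sigma_g$ of [1], which concerns silo–user pairs, is always a valid $\zeta$. The best $\zeta$ can be arbitrarily smaller. Privacy does not depend on these bounds being correct. Put

$$a=c_3\frac{\sqrt{\mu\ell^5d}}{\epsilon n}.$$

**Theorem 3.** Suppose each silo–user pair computes $Q$ stochastic gradients per round. Define $\ell$ with $SQ$ in place of $G/\tau$, and set

$$\tau=\zeta+c_4\Big(\sigma_l\sqrt{\frac{\ell}{SQ}}+\frac{G\ell}{SQ}\Big).$$

For $T\le1/(100a^2)$, there is an $(\epsilon,\delta)$-ULDP algorithm with the communication of Theorem 1 and

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le O\left(\frac{L\Delta}T+\sqrt{\frac{L\Delta\sigma_l^2}{SnQT}}+a\tau\sqrt{L\Delta}\right)+\delta G^2.$$

**Theorem 4.** Suppose exact gradients are available, $\zeta\le\tau\le G$ and $a\le1/12$. Let

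$$\alpha=12\left((a^2L\Delta\tau)^{1/3}+a\sqrt{L\Delta}+a\tau\right).$$

There is an $(\epsilon,\delta)$-ULDP algorithm that returns $\hat x$ with $\|\nabla f(\hat x)\|\le4\alpha$ with probability at least $1-\delta$. It has the communication of Theorem 1 with $T=\lceil L\Delta/\alpha^2\rceil+1$.

**Remark 1.** The bias terms of [1, Theorem 6] are guaranteed to vanish when its clipping bound is $\eta_lQG$. After tuning the step sizes, its privacy term is then $\tilde O(G\sqrt{L\Delta d}/(\epsilon n))$. Theorem 3 with $\mu=1$ replaces $G$ by $\tau$ and retains the FedAVG rate. For this comparison we move the factor $|S|$ in the first term of [1, Theorem 6] to the numerator, as the derivation there gives when $\bar\alpha_t=1/|S|$.

**Remark 2.** With a trusted curator, Private SpiderBoost [22] attains $\tilde O((a^2L\Delta G)^{1/3}+aG)$, where $\mu=1$. Theorem 4 replaces $G$ by $\tau$ while the users remain split across silos. Its additional term $a\sqrt{L\Delta}$ is at most $(a^2L\Delta G)^{1/3}$ whenever the latter is below the trivial bound $G$. We do not claim that these stationarity rates are minimax optimal.

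## 4 Private Auditing Protocol

### 4.1 The protocol

Pad the list in Step 3 to length $\ell K$, so that all message lengths are fixed.

Hiding the intermediate sums from the server requires only shared coins. Each silo adds a one-time pad in a finite group, the server returns the padded sum, and the silos remove the pads. In this version the silos see the sums and the budgets.

To hide these from the silos too, we use a standard communication-preserving construction (compare [23]). It needs a pseudorandom function and compact fully homomorphic encryption with *sanitization* [24, 25]. Sanitization makes the law of a ciphertext depend, up to negligible distance, only on its plaintext and the keys. This is a stronger tool than the Paillier encryption used in [1].

1. The server generates the encryption keys. Two silos each encrypt a random string. The encrypted XOR of these strings is distributed and serves as the key from which all shared coins are derived.
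2. The silos evaluate Algorithm 1 homomorphically. They compute and distribute sums along a binary tree over private channels, sanitizing every ciphertext they send.
3. In each round, the server receives one sanitized encryption of the release or the halt symbol. It decrypts and publishes it.

### 4.2 Theoretical analysis

**Proposition 1.** For any finite-precision implementation of Algorithm 1, each party's view in this protocol can be computationally simulated from its own inputs and the releases. Communication grows by a factor polynomial in the security parameter.

*Proof.* The server sees fixed-length private-channel traffic and sanitized encryptions of the releases. Both can be simulated from the releases.

For a silo, first compute the releases from the plaintexts, which correctness permits. By sanitization and semantic security, replace every ciphertext it receives by a sanitized encryption of zero. Every party lacks at least one of the two random strings, so the pseudorandom coins can then be replaced by secret uniform coins.

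Compactness and the bounded degree of the tree give the communication bound. ∎

## 5 Conclusion

We determined, up to logarithms, the worst-case trade-off between communication and noise in cross-silo ULDP aggregation, and used it to improve the convergence guarantee of [1]. Our bounds do not match for uniform weights when $\tau\gg G/\sqrt S$. It also remains open whether the intermediate values can be hidden from the silos at the same cost with lighter cryptography.

## References

[1] F. Kato, L. Xiong, S. Takagi, Y. Cao, M. Yoshikawa. Uldp-FL: Federated learning with across-silo user-level differential privacy. PVLDB 17(11), 2024. Numbering follows arXiv:2308.12210.

[2] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.

[3] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization. FOCS 2014.

[4] T. Steinke, J. Ullman. Between pure and approximate differential privacy. J. Privacy and Confidentiality, 2016.

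[5] D. Achlioptas. Database-friendly random projections. JCSS, 2003.

[6] D. Levy et al. Learning with user-level privacy. NeurIPS 2021.

[7] H. Asi, D. Liu. User-level differentially private stochastic convex optimization: Efficient algorithms with optimal rates. arXiv:2311.03797.

[8] A. Lowy. Optimal user-level private stochastic convex optimization and mean estimation with heavy tails. arXiv:2611.28460.

[9] A. Lowy, M. Razaviyayn. Private federated learning without a trusted server. arXiv:2106.09779.

[10] Z. Liu, A. Li. Cross-silo de-anonymization under local differential privacy. arXiv:2606.16763.

[11] K. Talwar. Differential secrecy for distributed data and applications to robust differentially secure vector summation. arXiv:2202.10618.

[12] G. Rothblum, E. Omri, J. Chen, K. Talwar. PINE: Efficient norm-bound verification for secret-shared vectors. arXiv:2311.10237.

[13] V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS 2021.

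[14] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS 2011.

[15] D. Horvitz, D. Thompson. A generalization of sampling without replacement from a finite universe. JASA, 1952.

[16] G. Cormode, S. Muthukrishnan. What's hot and what's not. PODS 2003.

[17] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.

[18] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.

[19] L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.

[20] M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC 2016.

[21] G. Pisier. Probabilistic methods in the geometry of Banach spaces. 1986.

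[22] R. Arora et al. Faster rates of convergence to stationary points in differentially private optimization. ICML 2023.

[23] M. Naor, K. Nissim. Communication preserving protocols for secure function evaluation. STOC 2001.

[24] C. Gentry. Fully homomorphic encryption using ideal lattices. STOC 2009.

[25] L. Ducas, D. Stehlé. Sanitization of FHE ciphertexts. EUROCRYPT 2016.

[26] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.

[27] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER. NeurIPS 2018.

[28] A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. NeurIPS 2019.

## A Proofs

### A.1 Proof of Theorem 1

We work in the units of Algorithm 1 and write $E_{u,t}=\sum_{i\le t}\|v_{u,i}\|^2$. Every union bound below involves polynomially many events in $n,T,1/\epsilon,\ell$, each of probability at most $e^{-\ell}$. Their total probability is at most $e^{-\ell/2}$.

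**Communication.** Step 1 makes $\ell\sum_tb_t=O(\ell TK+\ell^2\epsilon n/\mu)$ calls to Norm, and Step 3 makes at most $\ell TK$. Each call costs $O(\ell^2)$ bits. Since $|W_{u,t}|\le1/\epsilon$, Step 4 costs $O(\ell d)$ bits per round. This proves part 2.

**An ideal process.** Modify the algorithm as follows.

- For *every* user, set $e_{u,t}=\max\{\mathrm{Norm}((v_{u,i})_{i\le t}),\,E_{u,t}/2\}$ and $W_{u,t}=W(e_{u,t},H_u)$.
- Do not round in Step 4.
- Run all $T$ rounds, and also output the first time $t^*$ at which the Laplace test fires.

We show that the real releases agree with the ideal ones truncated at $t^*$, outside the failure events. Assume that all Norm calls are accurate, and that each Laplace variable is at most $\ell$ times its scale in absolute value. Then $|\nu_t-\nu_0|\le24\ell^2/\epsilon<K/2$, so $N_t<K$ for $t<t^*$.

Fix $K$ buckets of round $t$. By the AM–GM inequality, a given user has all her buckets among them with probability at most $(K/(\ell b_t))^\ell$. Hence the probability that some $K$ buckets contain all the buckets of some $K$ users is at most

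$$\left[n\,\ell b_t\Big(\frac K{\ell b_t}\Big)^\ell\right]^K\le(nK\ell^{1-\ell})^K\le e^{-\ell}.$$

Outside this event, $N_t<K$ implies $|J_t|<K$. The second halting condition therefore does not fire before $t^*$.

Now suppose $e_{u,t}\ge H_u$. Since $H_u\ge1$, Lemma 3 gives $E_{u,t}\ge H_u/3$. Some $i\in\mathcal D(t)$ then has $\sum_{j\in I_i}\|v_{u,j}\|^2\ge H_u/(3\ell)$. Each bucket containing $u$ in round $i$ has a vector of squared norm at least $1/(3\ell)$, so it alarms. Thus $u$ is inspected in round $t$, and all real and ideal weights agree.

Finally, $\sigma\ge1$, so rounding changes the conditional law of each release by at most $e^{-\ell}$ in total variation. Coupling round by round gives agreement with probability at least $1-e^{-\ell/2}$.

**Accuracy.** For a bucket of round $t$, consider

$$\sum_u\mathbf 1[u\in\text{bucket}]\,|I_t|\tau^2/H_u. \tag{1}$$

The terms are independent, do not depend on the data, and lie in $[0,T\tau^2]$. Moreover,

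$$\mathbb E[1/H_u]=\epsilon(1+\ln(1/\epsilon))\le\epsilon\ell. \tag{2}$$

So (1) has mean at most $n|I_t|\tau^2\epsilon\ell/b_t\le\mu\ell T\tau^2=1/(50\ell)$. By the Chernoff bound, it exceeds twice its mean plus $\ell T\tau^2$ with probability at most $e^{-\ell}$. We may therefore assume that (1) is at most $3/(50\ell)$ for all buckets.

While the rounds are regular, (1) bounds the squared norm of the bucket's vector. Norm then returns at most $6/(50\ell)+e^{-\ell}<1/(6\ell)$. There is no alarm and no halt, and every weight is one. This proves part 3.

**Privacy.** Fix a dataset $D$ and a user $u$. Let $D_0$ denote the input in which all pieces of $u$ are zero. In the ideal process, condition on all coins except $h=H_u$, the Laplace variables and the $Z_t$.

The other users' total contribution $o_t$ is now a function of $y_1,\dots,y_{t-1}$, and this function is the same for $D$ and $D_0$. Make the invertible change of variables $Y_t=ny_t-o_t$. Under $D_0$, the $Y_t$ are independent $\mathcal N(0,\sigma^2I_d)$ vectors. Call this law $P_0$. Under $D$,

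$$Y_t=W(e_t,h)v_t+Z_t,$$

where we omit the index $u$. Both $v_t$ and $e_t\ge E_t/2$ are functions of $Y_1,\dots,Y_{t-1}$ that do not involve $h$.

We need two pathwise bounds. The rounds with $e_t<h$ have $E_t<2h$, so their squared norms sum to at most $2h$. In the other rounds, $|W(e_t,h)|\le1/(\epsilon\max\{h,E_t/2\})$. Since $h\le1/\epsilon$,

$$\sum_tW(e_t,h)^2\|v_t\|^2\le2h+\frac1{\epsilon^2}\int_0^\infty\frac{dE}{\max\{h,E/2\}^2}=2h+\frac4{\epsilon^2h}\le\frac6{\epsilon^2h}. \tag{3}$$

For $x\ge1$ we have $\Pr[h\le x]=\min\{1,\epsilon x\}$. Hence $\mathbb E_hW(x,h)=\mathbf 1[x<1]$ for all $x\geq0$, and

$$\sum_t\big(\mathbb E_hW(e_t,h)\big)^2\|v_t\|^2\le2. \tag{4}$$

The density of $Y$ under $D$ with respect to $P_0$ is $\Lambda=\mathbb E_h\Lambda_h$, where $\Lambda_h=\exp(X_h-V_h/2)$ and

$$X_h=\sigma^{-2}\sum_tW(e_t,h)\langle v_t,Y_t\rangle,\qquad V_h=\sigma^{-2}\sum_tW(e_t,h)^2\|v_t\|^2.$$

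By (3), $V_h\le\kappa_h:=6/(\epsilon^2\sigma^2h)\le1/\ell$. Under $P_0$, the Gaussian exponential martingale gives $\mathbb Ee^{\lambda X_h}\le e^{\lambda^2\kappa_h/2}$ for all real $\lambda$. Writing $\|\cdot\|_q$ for the $L^q(P_0)$ norm, we obtain

$$\|X_h\|_{4\ell}=O(\sqrt{\ell\kappa_h}),\qquad \|e^{|X_h|}\|_{2\ell}=O(1).$$

The same argument with (4) gives $\|\mathbb E_hX_h\|_\ell=O(\sqrt\ell/\sigma)$.

For $b\ge0$ we have $|e^{x-b}-1-x|\le(x^2/2+b)e^{|x|}$. Hölder's inequality therefore gives $\|\Lambda_h-1-X_h\|_\ell=O(\ell\kappa_h)$. By Minkowski's inequality and (2),

$$\|\Lambda-1\|_\ell\le\|\mathbb E_hX_h\|_\ell+O(\ell\,\mathbb E_h\kappa_h)=O\Big(\frac{\sqrt\ell}\sigma+\frac{\ell^2}{\epsilon\sigma^2}\Big)\le\frac\epsilon{8e},$$

once $c_1$ is large.

Let $\mathcal B=\{|\Lambda-1|>\epsilon/8\}$. Markov's inequality gives $P_0(\mathcal B)\le e^{-\ell}$. Under $D$, the probability of $\mathcal B$ is at most

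$$P_0(\mathcal B)+(\epsilon/8)^{1-\ell}\|\Lambda-1\|_\ell^\ell\le2e^{-\ell}.$$

It remains to include $t^*$. Given $Y$ and $h$, user $u$ affects only her own $\ell$ buckets in each round. By Lemma 1, the conditional probability $\pi_h(t^*\mid Y)$ under $D$ is within a factor $e^{\pm\epsilon/4}$ of its counterpart $\pi_0(t^*\mid Y)$ under $D_0$. The latter does not depend on $h$. So outside $\mathcal B$, the joint density ratio satisfies

$$\frac{\mathbb E_h[\Lambda_h\,\pi_h(t^*\mid Y)]}{\pi_0(t^*\mid Y)}\in[e^{-\epsilon/2},e^{\epsilon/2}].$$

A neighbor $D'$ of $D$ at user $u$ has the same $D_0$. Passing through $D_0$ and averaging over the conditioned coins shows that the ideal process is $(\epsilon,4e^{-\ell})$-ULDP. The real process is therefore ULDP with additive parameter $4e^{-\ell}+(1+e)e^{-\ell/2}\le\delta$. This proves part 1. ∎

### A.2 Proof of Theorem 2

Let $\mathrm{err}$ be the error of the protocol. Give all pieces of a user the same vectors, with entries $\pm\tau/\sqrt d$. Lemma 2 with $p=dT$ yields $\mathrm{err}=\Omega(dT\tau^2/(\epsilon n)^2)$. This suffices if $B>\epsilon n$, so assume $dT\le B\le\epsilon n$.

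We plant an irregular user whom the transcript cannot detect. The output must then follow her contribution, which contradicts privacy.

**Step 1: the input distribution.** Let $j=\lfloor1/\epsilon\rfloor$. Form $N=d\lfloor n/(jd)\rfloor\ge\epsilon n/2$ groups of $j$ identical users, and give the remaining users zero vectors. From now on $u$ indexes groups. By group privacy, the protocol is $(1,0.01)$-DP for the change of one group, since $je\delta\le0.01$.

The vector $M_t=(n/j)y_t$ estimates $\Sigma_t=\sum_{u\le N}v_{u,t}$. On regular inputs, its mean squared error per coordinate and round is at most $\beta^2=(n/j)^2\mathrm{err}/d$.

Assign each group a coordinate $i(u)$, with $N/d$ groups per coordinate. Set

$$\tau_0^2=\frac{\min\{\tau^2,G^2/k\}}\ell,\quad\rho^2=k\tau_0^2,\quad B'=5\ell B,\quad r=\min\Big\{\frac G{400},\ \frac{\tau_0}{100}\sqrt{\frac N{B'}}\Big\}.$$

For $\theta\in\mathbb R^{k\times N\times T}$, let $X=\theta+\rho Z$ with $Z$ standard Gaussian. The piece $g_t^{s,u}$ has the single nonzero coordinate $i(u)$, equal to $X_{s,u,t}$ truncated to $[-G,G]$.

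Let $\chi_s=1$ on a set $A$ of $\lfloor k/2\rfloor$ silos, $\chi_s=-1$ on another $\lfloor k/2\rfloor$ silos, and $\chi_s=0$ on any remaining silo. The *null* input has $\theta_{s,u,t}=\chi_sp_{u,t}$, with the $p_{u,t}$ independent and uniform on $[-G/2,G/2]$.

Let $\mathcal E$ be the event that all $|\rho Z_{s,u,t}|\le G/2$ and all $|k^{-1}\sum_s\rho Z_{s,u,t}|\le\tau$. Gaussian tail bounds give $\Pr[\mathcal E]\ge0.99$. On $\mathcal E$ there is no truncation, and the null input is regular.

Extend the protocol by having each of the $k$ silos announce its $dT$ coordinate totals to precision $\tau e^{-\ell}$. Each now sends at most $B'$ bits. Since $N\ge B/2$, we have $r\ge\tau/(400\ell\sqrt k)\ge100\tau e^{-\ell}$. The extended transcript $\Pi$ thus determines every coordinate of every $\Sigma_t$ within $r/100$. We will apply privacy only to the original releases.

**Step 2: Fisher information.** Fix the protocol's coins. There are at most $2^{kB'}$ transcripts, and the inputs producing a given transcript form a product set across the $k$ silos. Discard transcripts whose sets have measure zero. Let $P_\theta$ be the law of $\Pi$, and let $m(\pi)=\mathbb E_\theta[Z\mid\Pi=\pi]$. Then $\nabla_\theta\ln P_\theta(\pi)=m(\pi)/\rho$.

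Jensen's inequality gives $e^{\langle z,m(\pi)\rangle}\le e^{\|z\|^2/2}/P_\theta(\pi)$ for every $z$. Taking $z=m(\pi)$ gives $\|m(\pi)\|^2\le2\ln(1/P_\theta(\pi))$. Therefore

$$\mathbb E_\theta\|m(\Pi)\|^2\le2kB'. \tag{5}$$

Different silos' inputs remain independent given $\Pi$. So for $s\ne s'$,

$$\mathbb E_\theta[m_{s,u,t}\,m_{s',u,t}]=\mathbb E[Z_{s,u,t}Z_{s',u,t}]=0. \tag{6}$$

**Step 3: planting a group.** Choose a uniform group $u$ and independent uniform signs $\omega_1,\dots,\omega_T$. For time $\lambda\in[0,r]$, move each $p_{u,t}$ at unit speed with initial direction $\omega_t$, reflecting at $\pm G/2$. This motion preserves the uniform law of position and direction. At each fixed $\lambda$, the array $p(\lambda)$, the directions $\omega(\lambda)$ and the index $u$ are therefore independent, with their original laws.

Let $\theta(\lambda)$ be the corresponding mean array, and let $\psi_\theta=(\sqrt{P_\theta(\pi)})_\pi$. Averaging first over the directions, and then using (6) and (5), gives

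$$\mathbb E\Big\|\frac{d}{d\lambda}\psi_{\theta(\lambda)}\Big\|^2=\frac1{4\rho^2}\mathbb E\Big(\sum_{s,t}\chi_s\omega_t(\lambda)m_{s,u,t}\Big)^2\le\frac1{4\rho^2}\cdot\frac{2kB'}N.$$

By Cauchy–Schwarz,

$$\mathbb E\|\psi_{\theta(r)}-\psi_{\theta(0)}\|^2\le\frac{r^2B'}{2\tau_0^2N}\le\tfrac12\cdot10^{-4}.$$

Write $\theta(0)=(x,y)$ and $\theta(r)=(x',y')$, separating the silos in $A$ from the rest. The *planted* input has mean array $(x',y)$. The product structure gives $P_{xy}(\pi)=q_x(\pi)\tilde q_y(\pi)$, and hence

$$\langle\psi_{xy},\psi_{x'y}\rangle+\langle\psi_{xy'},\psi_{x'y'}\rangle=\sum_\pi\sqrt{q_xq_{x'}}\,(\tilde q_y+\tilde q_{y'})\ge2\langle\psi_{xy},\psi_{x'y'}\rangle.$$

As these are unit vectors, $\|\psi_{xy}-\psi_{x'y}\|^2\le2\|\psi_{xy}-\psi_{x'y'}\|^2$. This is the Pythagorean lemma of [18].

Total variation distance is at most $\|\psi-\psi'\|$. So the null and planted laws of $(\Pi,u,\omega,\text{coins})$ are within total variation distance $0.01$.

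**Step 4: the contradiction.** Suppose $\beta\le r\sqrt T/1000$. Generate both inputs with the same $Z$, so that they differ only in group $u$. In the null run, put

$$F=\sum_t\omega_tM_{t,i(u)},\qquad\Phi=\sum_t\omega_t\Sigma_{t,i(u)}.$$

Define $F^*$ and $\Phi^*$ in the same way in the planted run.

The pair $(u,\omega)$ is independent of the null run, so $\mathbb E[(F-\Phi)^2\mathbf 1_{\mathcal E}]\le T\beta^2$. Chebyshev's inequality gives

$$\Pr[|F-\Phi|>Tr/100]\le0.02. \tag{7}$$

The transcript and $(u,\omega)$ determine an approximation $\hat\Phi$ of $\Phi$ within $Tr/100$, and likewise in the planted run. By (7), $|F-\hat\Phi|\le2Tr/100$ with probability at least $0.98$. By Step 3, it follows that $|F^*-\Phi^*|\le3Tr/100$ with probability at least $0.97$.

On $\mathcal E$,

$$\Phi^*-\Phi=\frac{|A|}k\sum_t\omega_t\big(p_{u,t}(r)-p_{u,t}(0)\big).$$

Each summand is at least $-r$. It equals $r$ unless a reflection occurs, which has probability $r/G\le1/400$. By Markov's inequality, with probability at least $0.99$ at most $T/4$ coordinates reflect. Since $|A|/k\ge1/3$, we then have $\Phi^*-\Phi\ge Tr/6$. Altogether,

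$$\Pr[|F^*-\Phi|>Tr/100]\ge0.95.$$

Given $(p,u,\omega,Z)$, the two inputs and $\Phi$ are fixed. Applying group privacy and then averaging, (7) bounds the same probability by $0.02e+0.01<0.95$. This is a contradiction.

Hence $\beta^2\ge10^{-6}Tr^2$, and

$$\mathrm{err}=\frac{dj^2\beta^2}{n^2}=\Omega\left(\frac{dT}{\epsilon^2n^2}\min\Big\{G^2,\ \frac{\min\{\tau^2,G^2/k\}\,\epsilon n}{\ell^2B}\Big\}\right).$$

Together with the central bound, this proves the theorem. ∎

## B Convergence Analysis

Choose $c_3$ so that the reference noise at radius $1$ has variance at most $a^2T/(9\ell d)$ per coordinate, even with privacy parameters $(\epsilon/2,\delta/2)$. Then $\mathbb E\|\xi_t\|^2\le a^2T$. By Gaussian concentration, $\|\xi_t\|\le a\sqrt T$ with probability at least $1-e^{-\ell}$. Smoothness also gives $\|\nabla f(x_1)\|\le\sqrt{2L\Delta}$.

### B.1 Proof of Theorem 3

Let $g_t^{s,u}$ be the average of $Q$ stochastic gradients at $x_t$. Start from $r_1=\tau+\sqrt{2L\Delta}$. Feed $g_t^{s,u}/r_t$ to Algorithm 1 with radius $1$, and set

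$$m_t=r_ty_t,\qquad x_{t+1}=x_t-\eta m_t,\qquad r_{t+1}=2\tau+r_t/2+2\|m_t\|,$$

where $\eta\le1/(2L)$. After a halt, keep the iterate fixed. The scaled pieces have norm at most $G/\tau\le SQ$. Since $x_t$ and $r_t$ are functions of earlier releases, Theorem 1 gives privacy and the communication bound.

**Regularity.** Consider the reference process, in which $m_t=\bar v_t+r_t\xi_t$. We use the vector Bernstein inequality [26]: independent mean-zero vectors of norm at most $b$ and total variance $V$ have a sum of norm $O(\sqrt{V\ell}+b\ell)$, except with probability $2e^{-\ell}$.

Except with probability $3nTe^{-\ell}$, it follows that $\|v_{u,t}-\nabla f(x_t)\|\le\tau$ and $\|\xi_t\|\le1/2$ for all $u,t$. Then $\|v_{u,1}\|\le r_1$, and

$$\|v_{u,t+1}\|\le\tau+\|\nabla f(x_t)\|+L\eta\|m_t\|\le2\tau+r_t/2+2\|m_t\|=r_{t+1}.$$

All scaled rounds are thus regular. The real and reference runs agree with probability at least $1-\delta$. Disagreement adds at most $\delta G^2$ to the bound.

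**Descent.** In the reference process, let $D$, $M^2$ and $R^2$ be the sums over $t\le T$ of $\mathbb E\|\nabla f(x_t)\|^2$, $\mathbb E\|m_t\|^2$ and $\mathbb Er_t^2$, respectively.

Minkowski's inequality gives $R\le r_1+2\tau\sqrt T+R/2+2M$. Hence

$$R^2\le12r_1^2+48T\tau^2+48M^2.$$

Since $m_t$ is conditionally unbiased,

$$M^2\le D+\frac{T\sigma_l^2}{SnQ}+a^2TR^2.$$

As $48a^2T\le1/2$, we get $M^2\le2D+TV$, where

$$V=\frac{2\sigma_l^2}{SnQ}+24a^2r_1^2+96a^2T\tau^2=O\Big(\frac{\sigma_l^2}{SnQ}+\frac{L\Delta}T+a^2T\tau^2\Big).$$

Smoothness gives $\eta D\le\Delta+L\eta^2M^2/2$. Therefore $D/T\le2\Delta/(\eta T)+L\eta V$. Taking $\eta=\min\{1/(2L),\sqrt{\Delta/(LTV)}\}$ proves the claim. ∎

### B.2 Proof of Theorem 4

We combine normalized steps [27] with recursive momentum [28]. Run Algorithm 1 twice, each time with parameters $(\epsilon/2,\delta/2)$. Privacy follows by composition.

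The first run has one round, inputs $\nabla f_{s,u}(x_1)$ and radius $\tau+\sqrt{2L\Delta}$. Except with probability $2e^{-\ell/2}$, its release $m_1$ satisfies

$$\|m_1-\nabla f(x_1)\|\le a(\tau+\sqrt{2L\Delta})\le\alpha/2.$$

Let $\gamma=\min\{1,\alpha/\tau\}$. At step $t$, return $x_t$ if $\|m_t\|\le3\alpha$. Otherwise set $x_{t+1}=x_t-(\alpha/L)m_t/\|m_t\|$. Feed the second run, which has radius $3\alpha$, the pieces

$$\nabla f_{s,u}(x_{t+1})-\nabla f_{s,u}(x_t)+\gamma\big(\nabla f_{s,u}(x_t)-m_t\big),$$

clipped at $2G+3\alpha$. Add its release to $m_t$ to obtain $m_{t+1}$. Return $x_1$ if either run halts or $T$ steps are exhausted.

Write $d_t=m_t-\nabla f(x_t)$. If $\|d_t\|\le\alpha$, clipping is inactive and each combined user vector has norm at most $\alpha+\gamma(\tau+\alpha)\le3\alpha$. The round is then regular, and in the reference process

$$d_{t+1}=(1-\gamma)d_t+3\alpha\xi_t.$$

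The definitions of $\alpha$ and $T$ give $a^2T\le1/48$ and $a^2T\tau/\alpha\le1/1728+1/72$. Thus $a^2T/\gamma\le1/36$.

The Gaussian vector $\sum_{i\le t}(1-\gamma)^{t-i}\xi_i$ has at most $1/\gamma$ times the variance of $\xi_1$. Except with probability $Te^{-\ell}$, its norm is at most $a\sqrt{T/\gamma}\le1/6$ for every $t$. By induction, $\|d_t\|\le\alpha$ throughout. By Theorem 1, the same holds in the real run, with overall probability at least $1-\delta$.

On this event, each step decreases $f$ by at least

$$\frac\alpha L(\|m_t\|-\alpha)-\frac{\alpha^2}{2L}\ge\frac{\alpha^2}L.$$

So the algorithm returns some $x_t$ with $t\le T$, and $\|\nabla f(x_t)\|\le4\alpha$.

Finally, $T\le a^{-2}\le n^2$, and in both runs the ratio of the input bound to the radius is at most $1+nG/\tau$. We may therefore fix $\ell=O(\ln(ndSG/(\tau\epsilon\delta)))$ before choosing $a$, $\alpha$ and $T$. ∎
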